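# The Value of a Small Violation in Risk Sensitive Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning guarantees for MDPs with an entropic risk constraint tolerate a small violation in each episode. We ask how much reward such a violation can buy. Consider a stationary, mixing, non-degenerate MDP with horizon $H$, and relax the strictest attainable threshold by $x\le1$. We show that any $x=e^{-o(H)}$ buys, to first order, all the reward available under the *risk-neutral* constraint. The shortfall is $(\Gamma/\kappa)\log(1/x)+O(1)$ until $\log(1/x)$ approaches $\kappa H$. Here $\Gamma$ is the reward per step that the safest policy gives up, and $\kappa$ is a Kullback–Leibler rate. Markov policies gain only $O(1)$ from the same relaxation. The explanation is that the constraint forces the agent to pass a sequential likelihood ratio test, and costs almost nothing afterwards. We then determine the optimal value at every feasible threshold, up to an additive constant, and attain it with an explicit feasible policy. It follows that the duality gap is bounded uniformly in $H$, although the dual variable may have to be as large as $e^{(\kappa-o(1))H}$.

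## 1. Introduction

A constrained Markov decision process (CMDP) separates the reward an agent wants from the utility it is required to deliver. When rare shortfalls matter, the requirement is better placed on a risk measure of the utility than on its mean. Ghosh & Moharrami (2025) study online learning under an entropic risk constraint and obtain regret and violation of order $K^{3/4}$ over $K$ episodes. They show that Markov policies can be suboptimal, and they truncate their dual variable because strong duality may fail.

Such a guarantee treats a vanishing violation per episode as negligible. In a mixing risk-neutral CMDP this is harmless, because moving the threshold by $x$ moves the optimal reward by $O(1+x)$. An entropic constraint, however, is decided by exponentially rare trajectories, while reward is earned on typical ones. This leads to our question:

*How much reward does a small violation of an entropic risk constraint buy?*

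**Our Contributions**:

- We show that the value of a violation $x$ is governed by $\log(1/x)$, and we find the exact coefficient. The reward lost relative to the risk-neutral problem is $\Gamma$ times the expected duration of a sequential test of level $x$, up to $O(1)$ (Theorem 5.1).
- We give a formula for the optimal value whose error is bounded uniformly over all horizons and feasible thresholds (Theorem 5.2).
- We show that Markov policies gain only $O(1+x)$. Thus history can be worth $\Gamma H-o(H)$ (Proposition 5.3).
- We bound the duality gap by a constant, compute the error caused by dual truncation, and determine the exchange rate between violation and regret (Corollary 5.4).

These results concern the optimal value in a known model. We do not give a new learning algorithm.

### 1.1. Related Works

**Risk Sensitive RL:** Entropic dynamic programming goes back to Howard & Matheson (1972), and Lemma 3.1 uses the span contraction method of Di Masi & Stettner (1999). Anderson et al. (2003) relate risk sensitivity to the statistical detectability of a worst-case model. Kumar M et al. (2022), Singh & Kavitha (2022) and Borkar (2023) treat exponential constraints by approximation, fixed-point equations and linear programming. Moghimi & Ávila Pires (2026) observe empirically that a risk-sensitive constraint can cost little reward once the state carries a budget. We know of no earlier work that finds the dependence of the value on the distance to infeasibility, or an expansion with bounded error.

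**Constrained RL:** In stochastic allocation, the gap to the fluid linear program is typically bounded, and has order $\sqrt H$ at degenerate points (Arlotto & Gurvich, 2019; Bumpensanti & Wang, 2020). Yan et al. (2024) correct a degenerate program with a Gaussian term. This familiar pattern reappears here away from the feasibility boundary. The logarithmic law at the boundary is the new phenomenon. Our policy borrows the budget variable of Bäuerle & Ott (2011), the idea of earning a margin with a baseline (Wu et al., 2016), and drift control (Hajek, 1982; Kumar & Kleinberg, 2022). Appendix F uses perturbed test functions (Evans, 1989).

**Sequential Testing:** The test is that of Wald (1945). Our coefficient has the form of a gap divided by a divergence, as in Lai & Robbins (1985) and Graves & Lai (1997), although here the agent has nothing to learn.

## 2. Problem Formulation

We take the model of Ghosh & Moharrami (2025) with data that do not depend on the step. The sets $\mathcal S,\mathcal A$ are finite, the kernel is $P$, the reward and utility are $r,g:\mathcal S\times\mathcal A\to[0,1]$, and the initial state is $s_1$. Write $f_h=f(s_h,a_h)$, $G=\sum_{h\le H}g_h$, and $\beta=-\alpha>0$ for the risk aversion. Define

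$$V_r^\pi=\mathbb E_\pi\sum_{h\le H}r_h,\qquad V_g^\pi=-\frac1\beta\log\mathbb E_\pi e^{-\beta G},\qquad \mathrm{OPT}_H(B)=\max\{V_r^\pi:V_g^\pi\ge B\}.$$

Policies may be randomized and history-dependent. Let $B_H^*=\max_\pi V_g^\pi$. A threshold $B\in[0,B_H^*]$ has *slack* $x=B_H^*-B$. Equivalently, $x$ is the violation permitted at threshold $B_H^*$.

Unless stated otherwise, the constants $C,c>0$ and those in $O(\cdot)$ depend only on $(P,r,g,\beta)$.

**Learning Metric**: For policies $\pi^1,\dots,\pi^K$,

$$\mathrm{Regret}(K)=\sum_k\big(\mathrm{OPT}_H(B)-V_r^{\pi^k}\big),\qquad \mathrm{Violation}(K)=\sum_k\big(B-V_g^{\pi^k}\big).$$

A *rule* is a map $\pi:\mathcal S\to\mathcal A$, which we also regard as a stationary policy.

**Assumption 2.1.** For some $m\ge1$ and $p>0$, every product of $m$ transition matrices of rules has all entries at least $p$.

**Risk-Neutral Frontier**: Let $f_\pi$ be the long-run average of $f$ under a rule $\pi$. The best average reward with mean utility at least $b$ is

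$$\varphi(b)=\max\big\{\bar r:(\bar g,\bar r)\in\mathrm{conv}\{(g_\pi,r_\pi)\},\ \bar g\ge b\big\}.$$

This function is concave and piecewise linear. Its vertices $b_0<\dots<b_J$ are attained by rules $\pi_0,\dots,\pi_J$. Set $b_{-1}=-\infty$ and $\pi_{-1}=\pi_0$. The slope on $(b_{j-1},b_j)$ is $-\lambda_j$, where $0=\lambda_0<\dots<\lambda_J$.

We use the average-reward optimality and Poisson equations (Puterman, 1994, Chapter 8). For every $f$ there is $u:\mathcal S\to\mathbb R$ with

$$f(s,a)+Pu(s,a)-u(s)\le\max_\pi f_\pi. \tag{1}$$

Equality holds at the actions of every maximizing rule, since its stationary law has full support. Likewise, for each rule $\pi$ there is $u$ with $f+Pu-u=f_\pi$ at the actions of $\pi$.

Let $\mathcal F_h=\sigma(s_1,a_1,\dots,s_h,a_h)$. The terms $u(s_{h+1})-Pu(s_h,a_h)$ are bounded martingale differences. Hence, for stopping times $T\le T'\le H+1$,

$$\mathbb E\Big[\sum_{T\le h<T'}(f_h-\max_\pi f_\pi)\,\Big|\,\mathcal F_T\Big]\le C\quad\text{under any policy}, \tag{2}$$

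$$\mathbb E\Big[\sum_{T\le h<T'}(f_h-f_\pi)\,\Big|\,\mathcal F_T\Big]=O(1)\quad\text{if $\pi$ is followed on }[T,T'). \tag{3}$$

## 3. Solution Methodology

**Why growth rates are not enough:** The ratio $B/H$ cannot distinguish slack $0$ from slack $1$, yet the two optimal values will differ by order $H$. We therefore need an exact account of how each action consumes slack.

### 3.1. The Safest Policy

Define

$$\mathcal T_aV(s)=g(s,a)-\frac1\beta\log\sum_{s'}P(s'|s,a)e^{-\beta V(s')},\qquad \mathcal TV=\max_a\mathcal T_aV.$$

Let $k_h=H+1-h$ and $V_h^*=\mathcal T^{k_h}0$, and put

$$\rho_h(s,a)=\exp\big(\beta[V_h^*(s)-\mathcal T_aV_{h+1}^*(s)]\big)-1\ge0.$$

The *safest policy* always picks an action with $\rho_h=0$.

**Lemma 3.1.** *There are $b^*\in\mathbb R$, $v:\mathcal S\to\mathbb R$ and $\theta<1$ with $\mathcal Tv=v+b^*$, $\mathrm{span}(V_h^*-v)\le C\theta^{k_h}$ and $V_h^*=k_hb^*+O(1)$.*

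**Assumption 3.2.** (i) The maximizer $\pi^\circ(s)$ of $\mathcal T_av(s)$ is unique for each $s$. (ii) $g_{\pi^\circ}>b^*$. (iii) $b^*$ is not a vertex of $\varphi$.

**Assumption 3.3.** Each vertex $b_j<b^*$ is attained by only one rule, and $\sigma_j^2=\lim_H\mathrm{Var}_{\pi_j}(G)/H$ is positive.

When $|\mathcal S|\ge2$, both assumptions hold for almost every $(r,g)$ (Appendix I). Assumptions 2.1 and 3.2 are in force unless stated otherwise. By Lemma 3.1, $\rho_h\le C$ always, and there is a constant $n_0$ such that

$$\rho_h(s,\pi^\circ(s))=0,\qquad \rho_h(s,a)\ge c\ \text{ for }a\ne\pi^\circ(s),\qquad\text{whenever }h\le H-n_0. \tag{4}$$

### 3.2. The Constraint as a Sequential Test

Let $L_h=\exp\big(-\beta[\sum_{t<h}g_t+V_h^*(s_h)-V_1^*(s_1)]\big)$, and abbreviate $\rho_h(s_h,a_h)$ to $\rho_h$.

**Lemma 3.4.** *We have $B_H^*=V_1^*(s_1)$. A policy is feasible at slack $x$ if and only if*

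$$\mathbb E\sum_{h\le H}L_h\rho_h\le e^{\beta x}-1. \tag{5}$$

*Proof.* By definition, $L_1=1$ and $\mathbb E[L_{h+1}|\mathcal F_h]=L_h(1+\rho_h)$. Thus $\mathbb Ee^{-\beta(G-V_1^*(s_1))}=\mathbb EL_{H+1}=1+\mathbb E\sum_hL_h\rho_h$. The last sum is nonnegative and vanishes under the safest policy. ∎

An unsafe action is therefore cheap when $L_h$ is small. To interpret $L_h$, define

$$Z_h=\beta\Big[\sum_{t<h}(g_t-b^*)+v(s_h)-v(s_1)\Big].$$

On every trajectory, $Z_h=-\log L_h+O(1)$. The equation $\mathcal Tv=v+b^*$ says that

$$\tilde P(s'|s)=P(s'|s,\pi^\circ(s))\,e^{-\beta[g(s,\pi^\circ(s))-b^*+v(s')-v(s)]}$$

is a transition kernel. While $\pi^\circ$ is followed, $Z_h$ is the log likelihood ratio of the true chain against this pessimistic chain. By (4) and (5), a feasible policy has probability $O(x)$ under $\tilde P$ of leaving $\pi^\circ$ in the first $H-n_0$ steps, for $x\le1$. *To leave the safest policy, the agent must reject $\tilde P$ at level $O(x)$.*

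Write $r^\circ=r_{\pi^\circ}$ and $g^\circ=g_{\pi^\circ}$, and set

$$\kappa=\beta(g^\circ-b^*),\qquad \Gamma=\varphi(b^*)-r^\circ.$$

Then $\kappa$ is the Kullback–Leibler rate of the true chain from $\tilde P$. With $\lambda^*=-\varphi'(b^*)$,

$$\max_\pi\,[r_\pi+\lambda^*(g_\pi-b^*)]=\varphi(b^*),\qquad\text{and hence}\qquad \Gamma/\kappa\ge\lambda^*/\beta. \tag{6}$$

In particular, $\Gamma>0$ unless $\pi^\circ$ also maximizes the average reward.

For $\ell\in[0,\infty]$, let $\tau(\ell)$ be the first $h\le H$ with $Z_h\ge\ell$, or $H+1$ if there is none. The expected duration of the test is

$$N_H(\ell)=\mathbb E_{\pi^\circ}\tau(\ell)-1.$$

## 4. Algorithm

The policy first runs the test. It then earns the risk-neutral reward while keeping $L_h$ small enough for (5). A constant safety margin would not suffice, because (5) has $H$ terms. We use a margin that grows linearly and then shrinks linearly, so that the terms are summable and the margin is spent by the end.

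Fix $\delta>0$ so that $4\delta$ is less than $g^\circ-b^*$ and less than all distances between $b_0,\dots,b_J,b^*$. By (3) and (4), we can fix a block length $q$ with the following property. The expected utility of $q$ steps of any rule $\pi$ is within $q\delta/4$ of $qg_\pi$, and that of the safest policy is within $q\delta/4$ of $qg^\circ$. The constant $M$ is fixed in Lemma 5.6.

Let $b=\min\{B/H,b^*\}$, so that $bH=B+O(1)$. For $h\ge\tau$, let $t_h=\min\{h-\tau,k_h\}$. There are two cases.

| Case | Condition | Target curves | $\pi^+$ |
|---|---|---|---|
| Edge | $b_{j-1}+\delta\le b\le b_j-\delta$ | $c_h^\pm=bk_h-\delta t_h/2-M$ | $\pi_j$ |
| Vertex | $b_j-\delta<b<b_j+\delta$ | $c_h^\pm=(b_j\pm\delta)k_h-M$ | $\pi_{j+1}$ |

In the vertex case, necessarily $b_j<b^*-4\delta$.

**Algorithm 1** Test, Then Track

1. Set $\ell=\log_+(1/x)$. Follow the safest policy until step $\tau=\tau(\ell)$.
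2. Set the budget $c_\tau=bk_\tau$, and update it by $c_{h+1}=c_h-g_h$.
3. At each step $h=\tau,\tau+q,\dots$, select the first applicable option and follow it for $q$ steps, or until the episode ends:
   - the safest policy, if $c_h>c_h^++\delta t_h/4$ (a *guarded* block);
   - $\pi^+$, if $c_h>c_h^+$;
   - $\pi_{j-1}$, if $c_h<c_h^-$;
   - $\pi_j$ otherwise.

## 5. Analysis

### 5.1. Main Result

**Theorem 5.1.** *For slack $0\le x\le1$,*

$$\mathrm{OPT}_H(B_H^*-x)=H\varphi(b^*)-\Gamma\,N_H(\log(1/x))+O(1).$$

*Algorithm 1 is feasible and attains this value up to $O(1)$. In particular, for fixed $\eta>0$, with constants that also depend on $\eta$,*

$$\mathrm{OPT}_H(B_H^*-x)=\begin{cases}H\varphi(b^*)-\dfrac\Gamma\kappa\log\dfrac1x+O(1),& x\ge e^{-(1-\eta)\kappa H},\\[2mm] Hr^\circ+O(1),& x\le e^{-(1+\eta)\kappa H}.\end{cases}$$

The optimal reward per step thus rises from $r^\circ$ to $\varphi(b^*)$ while the threshold moves by $o(1)$.

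To cover all thresholds, let $\zeta$ be a standard normal variable and define

$$\Phi_H(B)=H\varphi(b_0)-\sum_{j:\,b_j<b^*}(\lambda_{j+1}-\lambda_j)\,\mathbb E\big(B-Hb_j+\sigma_j\sqrt H\,\zeta\big)_+.$$

If $|b-b_j|\ge\delta$, deleting the Gaussian part of the $j$th term changes it by $O(1)$. Hence $\Phi_H(B)=H\varphi(b)+O(1)$ in the edge case.

**Theorem 5.2.** *Suppose also that Assumption 3.3 holds. For every $H$ and $B\in[0,B_H^*]$,*

$$\mathrm{OPT}_H(B)=\Phi_H(B)-\Gamma\,N_H\Big(\log_+\frac1{B_H^*-B}\Big)+O(1).$$

*Algorithm 1 is feasible and attains this value up to $O(1)$.*

Once the slack is at least $1$, the risk parameter affects the value only through the bounded term.

**Proposition 5.3.** *Every Markov policy that is feasible at slack $x\ge0$, including randomized and step-dependent ones, has $V_r^\pi\le Hr^\circ+C(1+x)$.*

Let $D_H^\xi(B)=\inf_{0\le\lambda\le\xi}\max_\pi[V_r^\pi+\lambda(V_g^\pi-B)]$ be the dual value with truncation $\xi$.

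**Corollary 5.4.** *Under the assumptions of Theorem 5.2:*

*(a) $0\le D_H^\infty(B)-\mathrm{OPT}_H(B)\le C$ for all $H$ and $B\in[0,B_H^*]$.*

*(b) For $\xi\ge1+2\lambda_J$,*
$$D_H^\xi(B_H^*)-\mathrm{OPT}_H(B_H^*)=\Gamma\,[H-N_H(\log\xi)]+O(1).$$

*(c) At threshold $B_H^*$ and for $0<x\le1$, the least regret among policy sequences with $\mathrm{Violation}(K)\le Kx$ is*
$$-K\Gamma\,[H-N_H(\log(1/x))]+O(K).$$

Suppose $\Gamma>0$. With the truncation $\xi=K^{1/4}$ of Ghosh & Moharrami (2025), the error in (b) is linear in $H$ unless $K\ge e^{(4\kappa-o(1))H}$. By (c), a *total* violation of $1$ buys reward $(1-o(1))\Gamma HK$ whenever $\log K=o(H)$.

### 5.2. Proof Outline

The lemmas below are proved in the appendices. Since all value estimates allow an additive constant, we may take $H$ large when proving them.

**Step 1**: We estimate the duration of the test.

**Lemma 5.5.** *$N_H$ is nondecreasing, $N_H(0)=0$, and $N_H(\ell')-N_H(\ell)\le(\ell'-\ell)/\kappa+C$ for $\ell\le\ell'$. Moreover, $N_H(\ell)=\min\{H,\ell/\kappa\}+O(\sqrt H)$. The error is $O_\eta(1)$ if $|\ell-\kappa H|\ge\eta\kappa H$.*

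**Step 2**: We verify the constraint on each trajectory separately.

**Lemma 5.6.** *For a sufficiently large constant $M$, every trajectory of Algorithm 1 satisfies $\sum_hL_h\rho_h\le\frac12(e^{\beta x}-1)$.*

**Step 3**: We show that the margin is nearly free.

**Lemma 5.7.** *Conditionally on $\mathcal F_\tau$, the expected number of guarded steps is $O(1)$, and $\lambda_j\mathbb E|c_{H+1}|=O(1)$. In the edge case, the expected reward from step $\tau$ onward is at least $k_\tau\varphi(b)-C$.*

**Step 4**: We show that no policy can avoid the cost of the test or recover it later.

**Lemma 5.8.** *If $x\le1$, every feasible policy has $V_r^\pi\le H\varphi(b^*)-\Gamma N_H(\log(1/x))+C$.*

**Step 5**: We treat thresholds near a vertex.

**Lemma 5.9.** *Suppose Assumption 3.3 holds, $x>1$, and the vertex case applies. Every feasible policy has reward at most $\Phi_H(B)+C$. Algorithm 1 has reward at least $\Phi_H(B)-C$.*

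**Proof of Theorem 5.1**: Lemmas 3.4 and 5.6 give feasibility, and Lemma 5.8 gives the upper bound. Since $b=b^*+O(1/H)$, the edge case applies. By (4), the first phase agrees with $\pi^\circ$ except in the last $n_0$ steps. Its expected length is therefore $N_H(\ell)+O(1)$. By (3) and Lemma 5.7, the total reward is at least

$$r^\circ N_H(\ell)+\varphi(b^*)(H-N_H(\ell))-C=H\varphi(b^*)-\Gamma N_H(\ell)-C.$$

Lemma 5.5 gives the two explicit regimes. ∎

**Proof of Theorem 5.2**: For $x\le1$ this is Theorem 5.1. For $x>1$ we have $\ell=0$ and $\tau=1$, and Lemma 5.6 gives feasibility. Lemma 5.9 settles the vertex case.

In the edge case, Lemma 5.7 gives the lower bound. Every feasible policy has $\mathbb EG\ge B$ by Jensen's inequality. Applying (2) to $r+\lambda_jg$ then gives $V_r^\pi\le H(\varphi(b)+\lambda_jb)-\lambda_jB+C=\Phi_H(B)+O(1)$. ∎

## 6. A Worked Example

Take $\mathcal S=\{0,1\}$, $s_1=0$, $g(s,a)=s$ and $\beta=\log3$. A cautious action earns reward $0$ and leads to state $1$ with probability $3/4$. A bold action earns reward $1$ and leads there with probability $1/4$.

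Here $v(s)=s$, $b^*=\log_32$, and $\pi^\circ$ is always cautious. The pessimistic chain $\tilde P$ is a fair coin. Since $\varphi(b)=3/2-2b$ on $[1/4,3/4]$,

$$\kappa=\tfrac34\log3-\log2\approx0.131,\qquad \Gamma=\tfrac32-2\log_32\approx0.238.$$

At zero slack only the last action may be bold, so the optimal reward is $1$. At slack $H^{-10}$ it is $\Gamma H-20\log_3H+O(1)$. At that same slack, feasible Markov policies still earn $O(1)$.

## 7. Extension

**Extension to several safest rules**: Without Assumption 3.2(i), the agent can choose which test to run. Let $\Pi^\circ$ be the set of rules that maximize $\mathcal T_av(s)$ at every state, and put $\kappa_\pi=\beta(g_\pi-b^*)$. Appendix J proves the following.

**Proposition 7.1.** *Suppose Assumption 2.1 holds, $b^*$ is not a vertex, and $\kappa_\pi>0$ for all $\pi\in\Pi^\circ$. There is $c>0$ such that, for $e^{-cH}\le x\le1$,*

$$\mathrm{OPT}_H(B_H^*-x)=H\varphi(b^*)-\Lambda\log\frac1x+O(1),\qquad \Lambda=\min_{\pi\in\Pi^\circ}\frac{\varphi(b^*)-r_\pi}{\kappa_\pi}.$$

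**Extension to step-dependent models**: Lemma 3.4 needs neither stationarity nor mixing. Let $\rho_{\min},\rho_{\max}$ be the extreme positive values of $\rho_h$, and let $\varepsilon=e^{\beta x}-1>0$. Let $W(t)$ be the best reward among policies that take actions with $\rho_h>0$ only when $L_h\le t$. Then

$$W\big(\varepsilon/(H\rho_{\max})\big)\le\mathrm{OPT}_H(B_H^*-x)\le W\big(H\varepsilon/\rho_{\min}\big)+1.$$

The first inequality is immediate from (5). For the second, (5) and Markov's inequality show that a feasible policy breaks the restriction with probability at most $1/H$. Switching to the safest policy just before it does so loses at most $1$ in expectation.

## 8. Conclusion and Future Work

Near the feasibility boundary of a mixing MDP, an entropic constraint costs exactly the reward forgone during a sequential test, up to a constant. A very small violation can therefore be worth a constant fraction of the reward, but only to a policy that uses its history.

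Our constants depend on the instance and on $\beta$, and we have not optimized them. The case where $b^*$ is a vertex remains open. So does the case of several constraints, where no single policy need be safest.

## A. Proof of Lemma 3.1

Any sequence of $m$ rules reaches a minimizer of $V$ with probability at least $p$. Hence

$$\min V\le\mathcal T^mV\le\min V+m+\beta^{-1}\log(1/p).$$

All iterates $\mathcal T^n0$ therefore have span at most a constant $D$.

Each $\mathcal T_aV(s)$ is concave in $V$. Its gradient is the probability vector proportional to $P(\cdot|s,a)e^{-\beta V}$. Put $d_n=\mathcal T^{n+1}0-\mathcal T^n0$. Using the maximizing actions of each of the two iterates in turn gives $Q_n'd_n\le d_{n+1}\le Q_nd_n$. Here $Q_n,Q_n'$ are stochastic, and each dominates $e^{-\beta D}$ times the matrix of a rule. Consequently,

$$\mathrm{span}(d_{n+m})\le(1-pe^{-\beta Dm})\,\mathrm{span}(d_n).$$

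Modulo constants, $\mathcal T^n0$ thus converges geometrically to some $v$, and $\mathcal Tv-v$ is a constant $b^*$. Since $\mathcal T$ is nonexpansive, $\|\mathcal T^n0-v-nb^*\|_\infty\le\|v\|_\infty$. ∎

## B. Proof of Lemma 5.5

Work under $\pi^\circ$. By (3), $\kappa N_H(\ell)=\mathbb EZ_{\tau(\ell)}+O(1)$. Since $Z$ has bounded increments,

$$\min\{\ell,Z_{H+1}\}\le Z_{\tau(\ell)}\le\ell+C.$$

Either $Z_{\tau(\ell)}\ge\ell$ or $\tau(\ell)=\tau(\ell')=H+1$. In both cases $Z_{\tau(\ell')}-Z_{\tau(\ell)}\le\ell'-\ell+C$, which proves the increment bound. We also obtain

$$\mathbb E\min\{\ell,Z_{H+1}\}-C\le\kappa N_H(\ell)\le\min\{\ell+C,\kappa H\}.$$

Up to $O(1)$, $Z_{H+1}-\kappa H$ is a sum of $H$ bounded martingale differences. Azuma's inequality gives both error estimates. ∎

## C. Proof of Lemma 5.6

Only unguarded tracking steps can have $\rho_h>0$. There are none if $x=0$, so let $x>0$. The constants in this proof do not depend on $M$.

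An unguarded block starts with $c_h\le c_h^++\delta t_h/4$. In both cases of Section 4, every step of such a block therefore satisfies

$$c_h\le b^*k_h-\delta t_h/4-M+C.$$

Also $(b^*-b)k_\tau\le(b^*-b)H\le x+C$. Hence

$$Z_h-Z_\tau=\beta\big[(b-b^*)k_\tau+b^*k_h-c_h\big]+O(1)\ge\beta\,[M+\delta t_h/4-x]-C.$$

Now use $Z_\tau\ge\ell$, $L_h\le Ce^{-Z_h}$ and $\rho_h\le C$. Each value of $t_h$ occurs at most twice, so

$$\sum_hL_h\rho_h\le Ce^{-\beta M}e^{\beta x}e^{-\ell}=Ce^{-\beta M}e^{\beta x}\min\{1,x\}.$$

Since $1-e^{-\beta x}\ge(1-e^{-\beta})\min\{1,x\}$, a large constant $M$ suffices. ∎

## D. Proof of Lemma 5.7

Condition on $\mathcal F_\tau$. Let $Y_i$ be the value of $c_h-c_h^+$ at the start of block $i$. Its increments are bounded, and $Y_1\le M$. When $Y_i>0$, the selected policy has mean utility at least $\delta/2$ above the decrease per step of $c_h^+$. By the choice of $q$, the conditional drift over a full block is at most $-q\delta/4$.

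For a small constant $\gamma>0$, Taylor's formula gives

$$\mathbb Ee^{\gamma Y_{i+1}}\le(1-\gamma q\delta/8)\,\mathbb Ee^{\gamma Y_i}+C.$$

These exponential moments are therefore bounded. As blocks have bounded length, $\Pr(c_h-c_h^+>y)\le Ce^{-\gamma y}$ for all $\tau\le h\le H+1$. The expected number of guarded steps is at most $Cq\sum_he^{-\gamma\delta t_h/4}=O(1)$.

If $j\ge1$, the same argument applies to $c_h^--c_h$, using $\pi_{j-1}$. Since $c^\pm_{H+1}=-M$, we get $\mathbb E|c_{H+1}|\le C$. If $j=0$, then $\lambda_j=0$.

In the edge case, both $\pi_{j-1}$ and $\pi_j$ maximize the average of $r+\lambda_jg$. Thus (1) is an equality at every unguarded step, and

$$\mathbb E\sum_{h\ge\tau}(r_h+\lambda_jg_h)\ge k_\tau(\varphi(b)+\lambda_jb)-C.$$

Substituting $\sum_{h\ge\tau}g_h=bk_\tau-c_{H+1}$ completes the proof. ∎

## E. Proof of Lemma 5.8

Put $n=H-n_0$. For $x=0$, (4) and (5) force the policy to follow $\pi^\circ$ for $n$ steps, and the claim follows from (3). Let $x>0$ and $\ell=\log(1/x)$.

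Let $T$ be the first $h\le n$ with $a_h\ne\pi^\circ(s_h)$, or $n+1$ if there is none. Let $E=\{T\le n\}$. By (4) and (5),

$$\mathbb E[L_T\mathbf 1_E]\le Cx,\qquad \mathbb E[L_{n+1}\mathbf 1_E]=\mathbb E[L_T\mathbf 1_E]+\mathbb E\sum_{T\le h\le n}L_h\rho_h\le Cx.$$

Since $(\ell-Z_h)_+\le e^{\ell-Z_h}\le CL_h/x$,

$$\mathbb E[(\ell-Z_T)_+\mathbf 1_E]\le C,\qquad \mathbb E[(\ell-Z_{n+1})_+\mathbf 1_E]\le C. \tag{7}$$

Apply (3) before $T$, and apply (2) and (6) from $T$ onward. This gives

$$V_r^\pi\le H\varphi(b^*)-\Gamma\,\mathbb ET+\frac{\lambda^*}{\beta}\mathbb E(Z_T-Z_{n+1})+C.$$

We have $Z_T-Z_{n+1}\le(Z_T-\ell)_++(\ell-Z_{n+1})_+\mathbf 1_E$. By (6) and (7),

$$V_r^\pi\le H\varphi(b^*)-\Gamma\,\mathbb ET+\frac\Gamma\kappa\mathbb E(Z_T-\ell)_++C. \tag{8}$$

Couple the trajectory with a chain that shares its states through $s_T$ and always follows $\pi^\circ$. Let $\tau$ be the test time of this chain, truncated at $n+1$. Then $T'=T\wedge\tau$ is a stopping time of the original trajectory.

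*Waiting beyond the test does not help.* Since $Z_{T'}\le\ell+C$,

$$(Z_T-\ell)_+\le C+(Z_T-Z_{T'})+(Z_{T'}-Z_T)_+.$$

By (3), the middle term has mean $\kappa\,\mathbb E(T-T')+O(1)$. On $[T',T]$, the process $Z$ equals a drift $\kappa>0$ plus a martingale with bounded increments, up to $O(1)$. By Azuma's inequality, the last term exceeds $y+C$ with probability at most $\sum_{t\ge1}e^{-c(y+\kappa t)^2/t}\le Ce^{-c'y}$. Its mean is therefore bounded, and (8) becomes

$$V_r^\pi\le H\varphi(b^*)-\Gamma\,\mathbb ET'+C.$$

*The test cannot be shortened.* The event $\{T<\tau\}$ is contained in $E$. On this event, (3) for the coupled chain gives $\mathbb E[\tau-T\mid\mathcal F_T]\le(\ell-Z_T)_+/\kappa+C$. By (7),

$$\mathbb ET'\ge\mathbb E\tau-C\ge N_H(\ell)-n_0-C.\qquad∎$$

## F. Proof of Lemma 5.9

Write $\sigma=\sigma_j$ and $d=\lambda_{j+1}-\lambda_j$. For $f\in\{r,g\}$, let $u^f$ solve the Poisson equation of $\pi_j$, and set $\Delta_f=f+Pu^f-u^f-f_{\pi_j}$. Let $I=\mathbf 1\{a\ne\pi_j(s)\}$. Both $\Delta_f$ vanish when $I=0$, and every policy has

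$$V_r^\pi=H\varphi(b_j)+\mathbb E\sum_h\Delta_r(s_h,a_h)+O(1). \tag{9}$$

**Cost of leaving $\pi_j$.** Changing $\pi_j$ to $a$ at the single state $s$ changes the average of $r+\lambda g$ by a positive multiple of $(\Delta_r+\lambda\Delta_g)(s,a)$. The rule $\pi_j$ is optimal for $\lambda\in[\lambda_j,\lambda_{j+1}]$, and uniquely so in the interior. By linearity in $\lambda$, on this interval

$$\Delta_r+\lambda\Delta_g\le-c\min\{\lambda-\lambda_j,\lambda_{j+1}-\lambda\}\,I. \tag{10}$$

By the equality case of (1), the left side vanishes at the actions of $\pi_{j+1}$ when $\lambda=\lambda_{j+1}$. It vanishes at those of $\pi_{j-1}$ when $\lambda=\lambda_j$.

**Test functions.** For any policy, let $c_h=bH-\sum_{t<h}g_t$ and $X_h=b_jk_h-c_h+u^g(s_h)$. The increment $\chi=X_{h+1}-X_h$ is bounded and has conditional mean $\Delta_g$. Under $\pi_j$, its conditional second moment $\nu(s)$ has stationary mean $\sigma^2$. Choose $w$ with $\nu+Pw-w=\sigma^2$ at the actions of $\pi_j$.

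Put $\psi(z)=\lambda_jz-d(-z)_+$, $y=z/(\sigma\sqrt k)$ and $\omega=e^{-y^2/2}$. Define

$$F(k,z)=\mathbb E\psi(z+\sigma\sqrt k\,\zeta),\qquad U(k,z)=(3+y^2)\,\omega.$$

Differentiation gives

$$F_z=\lambda_j+d\Pr(\zeta>y),\qquad \tfrac{\sigma^2}2F_{zz}-F_k=0,\qquad \tfrac{\sigma^2}2U_{zz}-U_k=-\frac{(1+3y^2)\,\omega}{2k}.$$

With $n=i+2l$, we also have

$$|\partial_z^i\partial_k^lF|\le Ck^{(1-n)/2}(1+|y|)^{n-2}\omega\quad(n\ge2),\qquad |\partial_z^i\partial_k^lU|\le Ck^{-n/2}(1+|y|)^{n+2}\omega.$$

For a constant $A\ge1$, let $\Psi^\pm=F\pm AU$ and $W^\pm(k,s,z)=\Psi^\pm+\frac12w(s)\Psi^\pm_{zz}$. Define the residuals

$$\Omega^\pm=\Delta_r(s,a)+\mathbb E[W^\pm(k-1,s',z+\chi)\mid s,a]-W^\pm(k,s,z).$$

Taylor's formula and the equation for $w$ give

$$\Omega^\pm=\Delta_r+\Psi_z^\pm\Delta_g+\big(\tfrac{\sigma^2}2\Psi^\pm_{zz}-\Psi^\pm_k\big)+O(|\Psi^\pm_{zz}|)\,I+\mathcal E.$$

The remainder $\mathcal E$ is at most a constant times the supremum of $|\Psi^\pm_{zzz}|+|\Psi^\pm_{zk}|+|\Psi^\pm_{kk}|+|\Psi^\pm_{zzk}|$ over a bounded neighborhood of $(k,z)$.

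If $|y|\le k^{1/10}$, then $\omega$ changes by a bounded factor on this neighborhood. With constants independent of $A$,

$$\Omega^\pm=\Delta_r+F_z\Delta_g\mp\frac{A(1+3y^2)\omega}{2k}+O\Big(\frac{(1+y^2)\omega}{k}+\frac{A(1+|y|)^6\omega}{k^{3/2}}+\frac{A(1+|y|)^3\omega}{\sqrt k}\,I\Big).$$

In this region $(1+|y|)^4=o(\sqrt k)$. Choose $A$ large and then $k_0$ large. For $k\ge k_0$, the explicit term in $A$ absorbs the first two error terms.

If $|y|>k^{1/10}$, Gaussian decay gives $\Omega^\pm=\Delta_r+F_z\Delta_g+O(k^{-2})$. In both regions, for $k\ge k_0$,

$$\pm\Omega^\pm\le\pm(\Delta_r+F_z\Delta_g)+\frac{C(1+|y|)^3\omega}{\sqrt k}\,I\,\mathbf 1\{|y|\le k^{1/10}\}+\frac C{k^2}. \tag{11}$$

For $k\ge1$ we have $W^\pm=F+O(1)$, and for bounded $k$ we have $F=\psi+O(1)$. All other vertices are at distance at least $\delta$ from $b$, so $H\varphi(b_j)+F(H,X_1)=\Phi_H(B)+O(1)$. Telescoping and using (9), every policy satisfies

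$$V_r^\pi=\Phi_H(B)-\mathbb E\psi(X_{H+1})+\mathbb E\sum_{h:\,k_h\ge k_0}\Omega_h^\pm+O(1). \tag{12}$$

**Upper bound.** The distance from $F_z$ to the nearer end of $[\lambda_j,\lambda_{j+1}]$ is $d\Pr(\zeta>|y|)\ge c\,\omega/(1+|y|)$. After enlarging $k_0$, (10) absorbs the middle term of (11). Thus $\Omega^+\le Ck^{-2}$.

A feasible policy has $\mathbb E(B-G)_+\le\beta^{-1}\mathbb Ee^{\beta(B-G)}\le\beta^{-1}$. Since $X_{H+1}=G-B+O(1)$, this gives $\mathbb E\psi(X_{H+1})\ge-C$. Now apply (12).

**Lower bound.** Consider Algorithm 1. When it uses $\pi_j$, (11) gives $\Omega^-\ge-Ck^{-2}$.

When it uses $\pi_{j+1}$, we have $X_h\le-\delta k_h+C$. After enlarging $k_0$, this implies $|y|>k^{1/10}$ and $F_z=\lambda_{j+1}+O(k^{-2})$. Hence $\Delta_r+F_z\Delta_g=O(k^{-2})$, and again $\Omega^-\ge-Ck^{-2}$. The case of $\pi_{j-1}$ is symmetric.

At guarded steps $\Omega^-\ge-C$, and their expected number is bounded by Lemma 5.7. That lemma also gives $\mathbb E\psi(X_{H+1})\le\lambda_j\mathbb EX_{H+1}\le C$. Apply (12). ∎

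## G. Proof of Proposition 5.3

Fix a Markov policy and $m<h\le H-n_0$. The ratio $L_h/L_{h-m}$ is bounded above and away from zero. By Assumption 2.1, for every state $s$,

$$\mathbb E[L_h\mathbf 1\{s_h=s\}]\ge cp\,\mathbb EL_{h-m}\ge c'\,\mathbb EL_h.$$

Given $s_h$, the action is independent of $L_h$. With $p_h=\Pr(a_h\ne\pi^\circ(s_h))$, (4) therefore gives $\mathbb EL_{h+1}\ge(1+c\,p_h)\,\mathbb EL_h$.

The sequence $\mathbb EL_h$ is nondecreasing, starts at $1$ and ends at most at $e^{\beta x}$. Hence $\sum_hp_h\le C(1+x)$. The Poisson equation of $\pi^\circ$ gives $V_r^\pi\le Hr^\circ+C\sum_hp_h+C$. ∎

## H. Proof of Corollary 5.4

Fix a slack $x>0$. The function $\Phi_H$ is concave. Let $-\mu\in[-\lambda_J,0]$ be its slope at $B_H^*-x$. For any policy, put $x'=B_H^*-V_g^\pi$. Theorem 5.2 and Lemma 5.5 give

$$V_r^\pi\le\mathrm{OPT}_H(B_H^*-x)+\mu(x'-x)+\frac\Gamma\kappa\log_+\frac{x'}x+C. \tag{13}$$

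Since $\log_+t\le t$, the multiplier $\mu_x=\mu+\Gamma/(\kappa x)$ satisfies

$$V_r^\pi\le\mathrm{OPT}_H(B_H^*-x)+\mu_x(x'-x)+C. \tag{14}$$

(a) For $x>0$, use (14) and weak duality. For $x=0$, maximizers of $V_r^\pi-\lambda x'$ have $x'\le H/\lambda$. As $\lambda\to\infty$, compactness of the policy space shows that the gap is zero.

(b) We have $D_H^\xi(B_H^*)=\max_\pi(V_r^\pi-\xi x')$, which is at least $\mathrm{OPT}_H(B_H^*-1/\xi)-1$. Taking $x=1/\xi$ in (13) gives the matching upper bound, because $\mu\le\xi/2$ and $(\Gamma/\kappa)\log_+t-t/2$ is bounded above. Apply Theorem 5.1 at slacks $1/\xi$ and $0$.

(c) Averaging (14) over the episodes bounds the mean reward by $\mathrm{OPT}_H(B_H^*-x)+C$. Repeating an optimal policy at slack $x$ attains this bound up to $C$. Apply Theorem 5.1. ∎

## I. Genericity of the Assumptions

Fix $P$ and $\beta$, with $|\mathcal S|\ge2$. For a rule $\pi$, let $e^{-\beta e_\pi}$ be the Perron root of the matrix $e^{-\beta g(s,\pi(s))}P(s'|s,\pi(s))$. Every rule that maximizes $\mathcal T_av$ has $e_\pi=b^*$.

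Both $e_\pi$ and $g_\pi$ are real-analytic in $g$. They increase strictly in each entry $g(s,\pi(s))$ and do not depend on the other entries. For $\pi\ne\pi'$, the functions $e_\pi-e_{\pi'}$, $e_\pi-g_{\pi'}$ and $g_\pi-g_{\pi'}$ are therefore nonzero almost everywhere.

The divergence rate $\beta(g_\pi-e_\pi)$ and the asymptotic variance under $\pi$ are also analytic and nonnegative. Each vanishes only if $g(s,\pi(s))=\text{const}+u(s)-u(s')$ on all possible transitions, for some $u$. For the indicator of a state, this would force all return times to that state to be equal. That is impossible in an irreducible aperiodic chain with at least two states. Both quantities are thus positive almost everywhere. Outside these finitely many null sets, Assumptions 3.2 and 3.3 hold. ∎

## J. Proof of Proposition 7.1

Call the maximizers of $\mathcal T_av(s)$ *tied*. By Lemma 3.1, tied actions have $\rho_h\le C\theta^{H-h}$. All others have $\rho_h\ge c$ for $h\le n=H-n_0$. Put $\ell=\log(1/x)$ and $\kappa_{\min}=\min_{\Pi^\circ}\kappa_\pi$. Choose the constant in the statement small enough that $\ell\le\kappa_{\min}H/4$ and $\theta^{H/2}=o(x)$.

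*Upper bound.* Define $T$ and $E$ as in Appendix E, using the first untied action. Then (7) still holds. Outside $E$, apply (1) to $-g$ in the MDP restricted to tied actions. This bounds $Z_{n+1}$ below by $\kappa_{\min}n-C$ plus a martingale with bounded increments. Azuma's inequality and (7) give $\mathbb EZ_T\ge\ell-C$ and $\mathbb EZ_{n+1}\ge\ell-C$.

In the restricted MDP, the best average of $r+\Lambda\beta(g-b^*)$ is $\varphi(b^*)$. Apply (2) to this function before $T$, and to $r+\lambda^*(g-b^*)$ afterwards. Since $\Lambda\ge\lambda^*/\beta$,

$$V_r^\pi\le H\varphi(b^*)-\Big(\Lambda-\frac{\lambda^*}\beta\Big)\mathbb EZ_T-\frac{\lambda^*}\beta\mathbb EZ_{n+1}+C\le H\varphi(b^*)-\Lambda\ell+C.$$

*Lower bound.* Let $\hat\pi$ attain $\Lambda$. In the test phase of Algorithm 1, use $\hat\pi$ in place of the safest policy up to step $H/2$. Under $\hat\pi$, we have $\mathbb EL_h\le\prod_{t<h}(1+C\theta^{H-t})\le C$. The change thus adds at most $C\theta^{H/2}\le\beta x/2$ to the left side of (5). By Lemma 5.6, the policy is feasible.

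The drift argument of Lemma 5.7 holds with $g^\circ$ replaced by $\min_{\Pi^\circ}g_\pi$, by (2) in the restricted MDP. The test ends by step $H/2$ except with exponentially small probability, and its mean length is $\ell/\kappa_{\hat\pi}+O(1)$. The reward is therefore at least $H\varphi(b^*)-\Lambda\ell-C$. ∎
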